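# Global Guarantees for the Nonlinear Inverse Power Method with Applications in Cheeger Cuts and Operator Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

The inverse power method of Hein and Bühler computes a nonlinear eigenvector for a ratio $R/S$ of two norms, with no bound on how far its eigenvalue is from the smallest one. We prove such a bound. If $R$ is 2-uniformly smooth with constant $s$ and $S$ is 2-uniformly convex with constant $c$, then every local minimum of $R/S$ is within a factor $sc$ of the global one, in every dimension. After an arbitrarily small regularization of the norms, the unmodified method attains this factor from almost every starting point. With adaptive restarts, the factor $(1+\varepsilon)sc$ is reached after polynomially many evaluations, whereas every algorithm needs exponentially many to reach $(1-\varepsilon)sc$. As the main application we construct, for every weighted graph, a nonlinear eigenproblem all of whose local minima round to $O(\sqrt{\log n})$-approximate Cheeger cuts. A nonlinear power method thus matches the best approximation ratio known for this problem.

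## 1 Introduction

Minimizing the Rayleigh quotient of a positive definite matrix is a nonconvex problem that causes no trouble. Every local minimum is global, and inverse iteration finds one from almost every start. Hein and Bühler [11] extended the inverse power method (IPM) to ratios of convex homogeneous functions. The extension keeps the descent property but loses the global guarantee. They observed that the smallest eigenvalue is often found nevertheless, and recommended random restarts.

The available theory does not say how good the result is. It gives convergence to some eigenvector or local optimum [13, 23], or it reaches the extreme eigenvalue under positivity assumptions of Perron–Frobenius type [6, 8]. Those assumptions exclude graph partitioning, where the relevant eigenvector changes sign.

In this paper we show that the global guarantee of the linear case survives up to a factor, and we determine that factor. The linear proof needs only the parallelogram law, and only one direction of it for each of the two norms. If these one-sided inequalities hold with constants $s$ and $c$, the IPM finds the smallest eigenvalue up to the factor $sc$. No spectral gap or sign condition is required, and no algorithm with polynomially many oracle calls achieves a smaller constant.

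Our first application is the Cheeger cut, the main example of [11]. Thresholding linear eigenvectors can miss the optimal conductance by a factor $\Omega(n)$, even if all eigenvectors are tried [10]. The 1-Laplacian has the exact optimum as its minimum, but it has arbitrarily bad local minima. We construct a functional that avoids both defects. For scalar functions on the vertices, its minimum is within a constant of the optimum and all its local minima are within $O(\log n)$. For functions with $\lceil\ln n\rceil$ components, all local minima give $O(\sqrt{\log n})$-approximations. This equals the ratio of Arora, Rao and Vazirani [2] and does not improve it. What is new is that local optimality suffices to achieve it.

Our second application is the approximation of operator norms. Bhattiprolu, Lee and Naor [4] showed that bounded type 2 does not suffice for a constant factor, and they obtained constant factors for several structured families of norms. We obtain a constant factor for every smooth domain and convex target, using only oracle access to the norms.

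## 2 Local minima of nonlinear eigenproblems

Let $R$ and $S$ be norms on $\mathbb R^n$, $n\ge2$, and let $\|\cdot\|$ be the Euclidean norm (the Frobenius norm for matrices). We write
$$F=R/S,\qquad \lambda_{\min}=\min_{f\ne0}F(f),\qquad P=\tfrac12R^2,\qquad Q=\tfrac12S^2 .$$
A vector $f\neq0$ is an *eigenvector* with eigenvalue $\lambda$ if $0\in\partial R(f)-\lambda\,\partial S(f)$. In that case $\lambda=F(f)$.

**Definition 2.1** (see [3]). Let $s,c\ge1$. The norm $R$ is *$s$-smooth*, respectively $S$ is *$c$-convex*, if for all $f,y$,
$$\frac{R(f+y)^2+R(f-y)^2}{2}\le R(f)^2+s^2R(y)^2,\qquad \frac{S(f+y)^2+S(f-y)^2}{2}\ge S(f)^2+\frac{S(y)^2}{c^2}. \tag{1}$$

Linear eigenproblems have $s=c=1$. For Cheeger cuts we will need (1) only on average over $y$, so we work with the following more flexible quantity.

**Definition 2.2.** A *probe* consists of a centered, possibly degenerate, Gaussian vector $\zeta$ and numbers $\alpha,\beta>0$ such that for all $f$,
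$$\mathbb E\,R(f+\zeta)^2\le R(f)^2+\alpha,\qquad \mathbb E\,S(f+\zeta)^2\ge S(f)^2+\beta . \tag{2}$$
We denote by $\Lambda=\Lambda(R,S)$ the infimum of $\sqrt{\alpha/\beta}$ over all probes.

By homogeneity, $(t\zeta,t^2\alpha,t^2\beta)$ is again a probe for every $t>0$. We always write $Y$ for the covariance matrix of $\zeta$.

**Theorem 2.1.** *Every local minimum $f$ of $F$ satisfies $F(f)\le\Lambda$. If $R$ is $s$-smooth and $S$ is $c$-convex, then $\Lambda\le sc\,\lambda_{\min}$.*

**Proof:** Let $\lambda=F(f)$. The function $H=R^2-\lambda^2S^2$ vanishes at $f$, is nonnegative near $f$, and grows at most quadratically. Hence for every probe, as $t\to0$,
$$-o(t^2)\le \mathbb E\,H(f+t\zeta)\le t^2(\alpha-\lambda^2\beta).$$
This gives $\lambda^2\le\alpha/\beta$.

For the second claim let $y$ minimize $F$ and put $\zeta=\gamma y$, with $\gamma$ a standard normal variable. Since $\gamma$ is symmetric, (1) gives (2) with $\alpha=s^2R(y)^2$ and $\beta=S(y)^2/c^2$. $\Box$

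Random second-order perturbations were used in a similar way in [19] to bound local optima of low-rank formulations of the MaxCut semidefinite program.

If a function $H$ is $C^2$ near $f$ and grows at most quadratically, dominated convergence gives
$$\mathbb E\,H(f+t\zeta)=H(f)+\tfrac{t^2}{2}\langle\nabla^2H(f),Y\rangle+o(t^2). \tag{3}$$
We call a norm *regular* if, away from the origin, its square is real analytic with positive definite Hessian. For regular $R$ and $S$, every probe satisfies, by (3),
$$\langle\nabla^2P(f),Y\rangle\le\alpha,\qquad\langle\nabla^2Q(f),Y\rangle\ge\beta\qquad\text{for all } f\ne0. \tag{4}$$
Regularity can always be arranged. Let $\Gamma$ be an $n\times n$ matrix of independent standard normal entries, and for $0<\varepsilon<1$ put
$$R_\varepsilon(f)^2=\mathbb E\,R(f+\varepsilon\Gamma f)^2+\varepsilon\|f\|^2 .$$

**Lemma 2.1.** *$R_\varepsilon$ is a regular norm, and $R\le R_\varepsilon\le(1+o(1))R$ as $\varepsilon\to0$. If $R$ is $s$-smooth or $c$-convex, so is $R_\varepsilon$. If $R$ is $s$-smooth for some $s$, then $\limsup_{\varepsilon\to0}\Lambda(R_\varepsilon,S)\le\Lambda(R,S)$.*

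**Proof:** The first term of $R_\varepsilon^2$ is convex, even and 2-homogeneous. It equals the convolution of $R^2$ with a Gaussian of covariance $\varepsilon^2\|f\|^2I$, evaluated at $f$. Such a convolution is jointly analytic in the point and the positive variance. The second term makes the Hessian positive definite.

The two bounds follow from Jensen's inequality and the triangle inequality. The inequalities (1) are preserved by linear substitutions and by averaging of squares, and they hold for the Euclidean norm.

Finally, take a probe, fix $\Gamma$, and put $f'=f+\varepsilon\Gamma f$. By convexity,
$$R(f'+\zeta+\varepsilon\Gamma\zeta)^2\le(1-\varepsilon)\,R\Big(f'+\frac{\zeta}{1-\varepsilon}\Big)^2+\varepsilon\,R(f'+\Gamma\zeta)^2 .$$
By (1) and (2), the mean of the right side over $\zeta$ is at most $R(f')^2+\alpha/(1-\varepsilon)+\varepsilon s^2\,\mathbb E_\zeta R(\Gamma\zeta)^2$. Averaging over $\Gamma$ shows that $(\zeta,\alpha+O(\varepsilon),\beta)$ is a probe for $(R_\varepsilon,S)$. $\Box$

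## 3 Global guarantees for the inverse power method

For regular norms, Algorithm 2 of [11], applied to $P$ and $Q$ without a stopping rule, is up to scaling the iteration
$$f^{k+1}=\frac{Tf^k}{S(Tf^k)},\qquad\text{where}\qquad Tf=\operatorname*{arg\,min}_u\ \big\{P(u)-\langle u,\nabla Q(f)\rangle\big\}. \tag{5}$$
The minimization in (5) is called the inner problem. Our first theorem concerns the limit of (5).

To obtain bounds after finitely many steps, we draw restarts from a Gaussian distribution whose covariance is learned from the earlier restarts. Algorithm 1 does this for arbitrary norms. It assumes $\|f\|\le R(f)\le\rho\|f\|$ and uses the parameters
$$L=\rho\sqrt n,\qquad\delta=\frac{\varepsilon^2}{24n^3L^4},\qquad U=\frac{24n^2L^4}{\delta},\qquad\eta=\frac\varepsilon U .$$

> **Algorithm 1: Finding a starting point below a target value $\lambda$**
> 1. Put $G=\lambda^2Q-P$ and $\Sigma=I$.
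> 2. Draw $f\sim\mathcal N(0,\Sigma)$. If $F(f)<\lambda$, return $f$.
> 3. Put $M=\nabla G(f)\,(\Sigma^{-1}f)^T$.
> 4. Replace $\Sigma$ by the Frobenius projection of $\Sigma+\eta M$ onto the symmetric matrices with spectrum in $[\delta,2]$. Go to step 2.

When $S$ is Euclidean, Algorithm 2 is much faster. For $R(f)^2=\langle f,Af\rangle$ its covariance in round $k$ is $A^{-k}$, so it reduces to linear inverse iteration from a Gaussian start.

> **Algorithm 2: Inverse power steps with a learned covariance, for $S=\|\cdot\|$**
> 1. Put $H_0=0$.
> 2. For $k=0,\dots,K-1$: draw independent $z^1,\dots,z^m\sim\mathcal N(0,\exp H_k)$, compute $Tz^1,\dots,Tz^m$, and put $H_{k+1}=H_k-\log\nabla^2P(Tz^1)$.
> 3. Among all computed vectors $Tz^j$, return one with the smallest value of $F$.

Searching over covariance matrices is also the approach of [4], where a separation oracle for a set of such matrices must be built for each family of norms. Here Gaussian integration by parts and Euler's identity supply the separating direction. The matrix update in Algorithm 2 is that of the multiplicative gradient method for convex problems [17, 24]. Learning from the responses to random vectors is also the idea of the cut-matching game [12].

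In the next three theorems, $\Lambda\le sc\,\lambda_{\min}$ whenever $R$ is $s$-smooth and $S$ is $c$-convex. Throughout, $0<\varepsilon<1$.

**Theorem 3.1.** *Let $R$ and $S$ be regular. For every $f^0\neq0$ the sequence (5) converges to an eigenvector $f^*$. For Lebesgue almost every $f^0$, its eigenvalue satisfies $F(f^*)\le\Lambda$.*

**Theorem 3.2.** *Let $R$ and $S$ be arbitrary norms with $\|f\|\le R(f)\le\rho\|f\|$. With probability at least $0.9$, repeated calls of Algorithm 1 find $f$ with $F(f)\le(1+\varepsilon)^2\Lambda$. The number of evaluations of $R$, $S$ and their gradients, and of matrix operations, is polynomial in $n$, $\rho$ and $1/\varepsilon$.*

**Theorem 3.3.** *Let $R$ be regular and $S=\|\cdot\|$. Take $K=\lceil\varepsilon^{-1}\ln(20n)\rceil$ and $m=\lceil27\varepsilon^{-2}\rceil$. With probability at least $0.9$, the output of Algorithm 2 satisfies $F(f)^2\le e^\varepsilon(1-\varepsilon)^{-1}\Lambda^2$.*

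The factor $sc$ cannot be improved. A *query* below returns the values and gradients of $P$ and $Q$ at a chosen point $z$, together with the minimizer of $P(u)-\langle u,z\rangle$.

**Theorem 3.4.** *For all $s,c\ge1$ and $\varepsilon\in(0,1)$ there is $\theta>0$ with the following property. For every $n$ and every randomized algorithm making at most $K$ queries, there are an $s$-smooth $R$ and a $c$-convex $S$ on $\mathbb R^n$ for which the output satisfies $F(f)<(1-\varepsilon)sc\,\lambda_{\min}$ with probability at most $2(K+1)e^{-n\theta^2/2}$.*

**Proof of Theorem 3.1:** The Hessians of $P$ and $Q$ are continuous, 0-homogeneous and positive definite away from zero. So both functions are strongly convex with Lipschitz gradients, and both gradients are diffeomorphisms of $\mathbb R^n\setminus\{0\}$. The homogeneous map $T=(\nabla P)^{-1}\circ\nabla Q$ therefore induces a diffeomorphism $\tau(f)=Tf/S(Tf)$ of $\mathcal M=\{S=1\}$.

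We first prove convergence, following the scheme of [1]. Let $f\in\mathcal M$, $\lambda=F(f)$ and $g=\lambda^2Tf$. Then $\nabla P(g)=\lambda^2\nabla Q(f)$ and $P(f)=\lambda^2Q(f)$. For some constant $a>0$,
$$P(f)\ge P(g)+\langle\nabla P(g),f-g\rangle+a\|f-g\|^2,\qquad Q(g)\ge Q(f)+\langle\nabla Q(f),g-f\rangle .$$
Adding $\lambda^2$ times the second inequality to the first gives $\lambda^2Q(g)-P(g)\ge a\|f-g\|^2$.

The points $f$ and $g$ range over a compact set avoiding zero. Thus $\|\tau f-f\|$ and $\|\nabla F^2(f)\|=2\|\nabla P(f)-\nabla P(g)\|$ are both $O(\|f-g\|)$. There are therefore constants $a_1,a_2>0$ with
$$F(f)^2-F(\tau f)^2\ \ge\ a_1\|f-g\|^2\ \ge\ a_2\,\|\nabla F^2(f)\|\,\|\tau f-f\|. \tag{6}$$

Put $\Delta_k=F(f^k)^2-\lim_jF(f^j)^2$. If some $\Delta_k$ vanishes, the sequence is eventually constant by (6). Otherwise we apply the Łojasiewicz inequality to the analytic function $F^2$ near the compact set of accumulation points, on which $F^2$ is constant. It gives $\|\nabla F^2(f^k)\|\ge a_3\Delta_k^{\nu}$ for large $k$, with $a_3>0$ and $0<\nu<1$. By concavity and (6),
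$$\Delta_k^{1-\nu}-\Delta_{k+1}^{1-\nu}\ge(1-\nu)\Delta_k^{-\nu}(\Delta_k-\Delta_{k+1})\ge(1-\nu)a_2a_3\|f^{k+1}-f^k\| .$$
So the sequence has finite length and converges to a fixed point $f^*$ of $\tau$. By (6), $\nabla P(f^*)=\lambda^2\nabla Q(f^*)$ with $\lambda=F(f^*)$. Hence $f^*$ is an eigenvector.

Now suppose $\lambda>\Lambda$, and put $A=\nabla^2P(f^*)$ and $B=\nabla^2Q(f^*)$. By (4), some probe has $\langle\lambda^2B-A,Y\rangle>0$. Hence $\lambda^2A^{-1}B$ has an eigenvector $u$ with eigenvalue $\mu>1$.

Euler's identity gives $Af^*=\nabla P(f^*)$ and $Bf^*=\nabla Q(f^*)$, so $f^*$ is an eigenvector of the same matrix with eigenvalue $1$. Eigenvectors for distinct eigenvalues are $B$-orthogonal. Thus $\langle\nabla Q(f^*),u\rangle=0$, which means that $u$ is tangent to $\mathcal M$. From $Tf^*=\lambda^{-2}f^*$ and $DT(f^*)=A^{-1}B$ we get $D\tau(f^*)u=\mu u$.

We conclude with [15, Theorem 2]: for a $C^1$ self-map of a manifold with everywhere invertible derivative, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set. $\Box$

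**Proof of Theorem 3.2:** Let $\lambda_0=\min_iF(e_i)$, where the $e_i$ are the coordinate vectors. The triangle inequality gives $\lambda_0S(f)\le L\|f\|$, and hence $\lambda_{\min}\ge\lambda_0/L$. We claim that if $(1+\varepsilon)\Lambda<\lambda\le\lambda_0$, the expected number of rounds of Algorithm 1 is at most
$$t_0=2(n+2)U/\varepsilon^2 .$$

Condition on the current $\Sigma$. The function $G$ is differentiable almost everywhere, with $\|\nabla G(f)\|\le2L^2\|f\|$. Write $f=\Sigma^{1/2}\xi$ with $\xi$ standard Gaussian. Since $\mathbb E\|\xi\|^4\le3n^2$,
$$\mathbb E\|M\|^2\le4L^4\cdot2\delta^{-1}\,\mathbb E\|\xi\|^4\le U .$$

Choose a probe with $\lambda^2\beta\ge(1+\varepsilon)^2\alpha$, scaled so that $\operatorname{tr}Y=1$. Taking $f=0$ in (2) shows $\alpha\ge1$. By Gaussian integration by parts, $\mathbb EM$ is the Hessian at zero of the smooth function $x\mapsto\mathbb E\,G(x+f)$. Applying (3) to this function and using (2), we obtain
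$$\langle\mathbb EM,Y\rangle\ge\lambda^2\beta-\alpha\ge2\varepsilon .$$
The matrix $\Sigma^*=Y+\delta I$ has spectrum in $[\delta,2]$. Since $\delta\,|\operatorname{tr}\mathbb EM|\le\delta\sqrt{nU}=\varepsilon$, it satisfies $\langle\mathbb EM,\Sigma^*\rangle\ge\varepsilon$.

On the other hand, Euler's identity gives $\langle M,\Sigma\rangle=\langle\nabla G(f),f\rangle=2G(f)$. This number is at most $L^2\|f\|^2$, and it is positive only if the algorithm returns in this round. If $p$ is the conditional probability of returning, Cauchy–Schwarz yields
$$\mathbb E\langle M,\Sigma\rangle\le\sqrt{Up}\le\varepsilon/4+Up/\varepsilon .$$

Let $\Sigma'$ be the result of step 4, which for the analysis we also carry out in the last round. Projection is nonexpansive, so
$$\mathbb E\|\Sigma'-\Sigma^*\|^2\le\|\Sigma-\Sigma^*\|^2+2\eta\,\mathbb E\langle M,\Sigma-\Sigma^*\rangle+\eta^2U\le\|\Sigma-\Sigma^*\|^2-\frac{\eta\varepsilon}2+2p .$$
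Sum this over the executed rounds and take expectations. The numbers $p$ have total expectation at most $1$, and $\|I-\Sigma^*\|^2\le n$. The claim follows.

Now start with the best coordinate vector $f$. Repeatedly call Algorithm 1 with $\lambda=F(f)/(1+\varepsilon)$ and replace $f$ by the result. There are at most $J=1+\lfloor\ln L/\ln(1+\varepsilon)\rfloor$ calls. Stop and output the current $f$ as soon as a call exceeds $10Jt_0$ rounds. By Markov's inequality and a union bound, this happens while $F(f)>(1+\varepsilon)^2\Lambda$ with probability at most $0.1$. $\Box$

**Proof of Theorem 3.3:** Let $R_*$ be the dual norm. Here $T=\nabla(\frac12R_*^2)$ and $DT(z)=\nabla^2P(Tz)^{-1}$. From $R(Tz)=R_*(z)$ and $\langle Tz,z\rangle=R_*(z)^2$ we get
$$F(Tz)\le\|z\|/R_*(z). \tag{7}$$

Put $\Sigma_k=\exp H_k$. A probe with $\operatorname{tr}Y=1$ has $\beta\le1$. For $A=\nabla^2P(f)$, Jensen's inequality in an eigenbasis of $A$, together with (4), gives $\langle\log A,Y\rangle\le\ln\langle A,Y\rangle\le\ln(\alpha/\beta)$. Hence $\ln\operatorname{tr}\Sigma_K\ge\langle H_K,Y\rangle\ge-K\ln(\alpha/\beta)$. Optimizing over probes, we have with certainty
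$$\operatorname{tr}\Sigma_K\ge\Lambda^{-2K}. \tag{8}$$

Let $\mu_k=\mathbb E\,R_*(z)^2/\operatorname{tr}\Sigma_k$, where $z\sim\mathcal N(0,\Sigma_k)$ and the expectation is conditional on the earlier rounds. The Golden–Thompson inequality gives $\operatorname{tr}\Sigma_{k+1}\le\operatorname{tr}(\Sigma_k\,DT(z^1))$. By Gaussian integration by parts, the right side has conditional mean $\mathbb E\langle z,Tz\rangle=\mu_k\operatorname{tr}\Sigma_k$. Therefore
$$\mathbb E\Big[\operatorname{tr}\Sigma_K\Big/\prod_{k<K}\mu_k\Big]\le n .$$
By Markov's inequality and (8), with probability at least $0.95$ some round has $\mu_k\ge e^{-\varepsilon}\Lambda^{-2}$.

Whether round $k$ is the first such round is determined before its samples are drawn. In that round let $p$ be the probability that $R_*(z)^2>(1-\varepsilon)\mu_k\|z\|^2$. Every norm of a centered Gaussian vector satisfies $\mathbb ER_*^4\le9(\mathbb ER_*^2)^2$ [14, Section 3.2]. Thus
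$$\varepsilon\,\mathbb ER_*^2=\mathbb E\big[R_*^2-(1-\varepsilon)\mu_k\|z\|^2\big]\le\sqrt{p\,\mathbb ER_*^4}\le3\sqrt p\;\mathbb ER_*^2,$$
and $p\ge\varepsilon^2/9$. All $m$ samples fail with probability at most $e^{-3}<0.05$. A successful sample gives the claim by (7). $\Box$

**Proof of Theorem 3.4:** We hide a perturbation of the Euclidean norm near a random direction, as in the lower bounds of [7]. For a unit vector $v$, $a\ge1$ and $0<\theta<1$, put
$$\psi(x)=\big(|\langle v,x\rangle|-\theta\|x\|\big)_+,\qquad N_a(x)^2=\|x\|^2+(a^2-1)\psi(x)^2,\qquad m_a=1-(a^2-1)\theta .$$
The function $\psi^2/2$ has a Lipschitz gradient. Where $\psi>0$, its Hessian is $\nabla\psi\nabla\psi^T-\theta\psi\,\nabla^2\|x\|\succeq-\theta I$. Hence $N_a^2-m_a\|\cdot\|^2$ is convex.

Suppose $m_a>0$. Then $N_a$ is a norm with $\|\cdot\|\le N_a\le a\|\cdot\|$, so it is $a/\sqrt{m_a}$-convex. Its dual norm satisfies $N_a^*\ge\|\cdot\|/a$, and $\frac12(N_a^*)^2$ has a $1/m_a$-Lipschitz gradient. So $N_a^*$ is $a/\sqrt{m_a}$-smooth.

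Choose
$$a^2=\frac{s^2(1+\theta)}{1+s^2\theta},\qquad b^2=\frac{c^2(1+\theta)}{1+c^2\theta},\qquad R=N_a^*,\qquad S=N_b .$$
Then $m_a=a^2/s^2$ and $m_b=b^2/c^2$, so $R$ is $s$-smooth and $S$ is $c$-convex. We have $N_a(v)\ge a(1-\theta)$, and $N_a^*(v)=1/N_a(v)$ by symmetry about the axis $v$. Hence $\lambda_{\min}\le1/(ab(1-\theta)^2)$. Fix $\theta$ so small that $ab(1-\theta)^2\ge(1-\varepsilon)sc$.

On the open cone $\Omega=\{x:|\langle v,x\rangle|<\theta\|x\|\}$, the norms $N_a$ and $N_b$ are Euclidean. So is $N_a^*$, because $\|x\|^2/N_a(x)\le N_a^*(x)\le\|x\|$. Thus queries in $\Omega\cup\{0\}$ are answered as for $R=S=\|\cdot\|$, and $F=1\ge(1-\varepsilon)sc\,\lambda_{\min}$ on $\Omega$.

Fix the random choices of the algorithm and run it on the Euclidean pair. This determines at most $K$ queries and one output. For uniformly random $v$, a fixed nonzero vector lies outside $\Omega$ with probability at most $2e^{-n\theta^2/2}$. Unless this happens for one of the $K+1$ vectors, the algorithm behaves identically on $(R,S)$ and fails. Averaging over its random choices shows that a suitable $v$ exists. $\Box$

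Every point of $\Omega$ is a local minimum of $F$, so the constant in Theorem 2.1 is sharp as well.

**Implementation:** All statements assume exact oracles and real arithmetic. In Theorem 3.2, ellipsoidal rounding [9] provides coordinates in which $\rho$ is polynomial in $n$. Steps of the IPM may be inserted between the calls of Algorithm 1, since they only decrease $F$. We claim no bound on the number of steps for (5) without restarts.

## 4 Application 1: Cheeger cuts without bad local minima

Consider a connected graph on $V=\{1,\dots,n\}$ with weights $w_{ij}\ge0$. Let $\operatorname{cut}(C)$ be the total weight between $C$ and $\overline C$, and put
$$\mathrm{RCC}(C)=\frac{\operatorname{cut}(C)}{\min\{|C|,|\overline C|\}},\qquad h=\min_{\emptyset\neq C\subsetneq V}\mathrm{RCC}(C),\qquad F_1(g)=\frac{\sum_{i<j}w_{ij}|g_i-g_j|}{\min_m\|g-m\mathbf 1\|_1}.$$
The functional $F_1$ is the one minimized in 1-spectral clustering. Its minimum is $h$, and every nonconstant $g$ has a threshold set $C$ with $\mathrm{RCC}(C)\le F_1(g)$ [11, Lemmas 4.2 and 4.3].

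No guarantee like Theorem 2.1 holds for $F_1$. Take four vertices with $w_{12}=w_{34}=1$ and $w_{13}=w_{24}=\delta<1$, so that $h=\delta$. Near $v=(1,-1,1,-1)$ the denominator of $F_1$ equals $|g_1-g_2|+|g_3-g_4|$. So $v$ is a local minimum with value $1=h/\delta$.

### 4.1 A smooth functional for the Cheeger cut

Fix $k\ge1$. We work with matrices $f\in\mathbb R^{n\times k}$ whose rows $f_i$ sum to zero, and we take $S(f)=\|f\|$. For a semimetric $d$ on $V$ let $w(d)=\sum_{i<j}w_{ij}d_{ij}$. Let $\delta_C$ be the cut semimetric of $C$, so that $w(\delta_C)=\operatorname{cut}(C)$.

Let $C_{ij}$ be a minimum cut separating $i$ from $j$, with value $\kappa_{ij}$, and put $q=2\ln n>1$. For nonnegative $x=(x_{ij})_{i<j}$ define
$$N(x)=\inf_{d\text{ metric}}\Big\{\Big(1-\frac1q\Big)w(d)+\frac1{qn^2}\sum_{i<j}\kappa_{ij}\frac{x_{ij}^q}{d_{ij}^{\,q-1}}\Big\},\qquad R(f)^2=N\big((\|f_i-f_j\|^2)_{i<j}\big). \tag{9}$$

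Thus $R(f)^2$ is a softened version of the cost of the cheapest metric that dominates the squared distances. Metrics play the same role in the relaxations of [2, 16]. The exponent $q$ is suggested by the classical fact that a 2-convex Banach lattice of finite concavity can be renormed to be 2-uniformly smooth [18, Section 1.f].

**Theorem 4.1.** *Let $f$ be a local minimum of $F=R/S$. Alternatively, let $f$ be the limit of the IPM for $(R_\varepsilon,S)$, with $\varepsilon$ sufficiently small, from a starting point outside a null set. Then the rounding of Lemma 4.2 gives a set $C$ with*
$$\mathrm{RCC}(C)\le22\,h\ln n\quad\text{if }k=1,\qquad\quad \mathrm{RCC}(C)\le2800\Big(\sqrt k+\frac{4\ln n}{\sqrt k}\Big)h\quad\text{for every }k .$$
*In particular, $k=\lceil\ln n\rceil$ gives $\mathrm{RCC}(C)=O(\sqrt{\log n})\,h$.*

The proof has two parts: a bound on $\Lambda$, and a rounding procedure.

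**Lemma 4.1.**

*(a) For every $f$, the linear program of minimizing $w(d)$ over semimetrics with $d_{ij}\ge\|f_i-f_j\|^2$ has value at most $e\,R(f)^2$.*

*(b) $R$ is a $\sqrt{2q-1}$-smooth norm.*

*(c) $\lambda_{\min}^2\le2h$ and $\Lambda^2\le2\big(1+\frac{2q-2}k\big)h$.*

**Proof:** (a) Let $x_{ij}=\|f_i-f_j\|^2$. Given a metric $d$, consider the metric
$$d'=e\Big[\Big(1-\frac1q\Big)d+\frac1{qn^2}\sum_{i<j}\frac{x_{ij}^q}{d_{ij}^{\,q-1}}\,\delta_{C_{ij}}\Big].$$
Its cost $w(d')$ is $e$ times the objective in (9). To bound $d'_{ij}$, keep only the term $(i,j)$ of the sum and apply the weighted AM–GM inequality. This gives $d'_{ij}\ge e\,n^{-2/q}x_{ij}=x_{ij}$.

(b) The objective in (9) is jointly convex and 1-homogeneous in $(x,d)$, and increasing in $x$. So $N$ is monotone and sublinear. Therefore $R^2$ is convex, even and 2-homogeneous. By (a) and connectedness it is positive for $f\ne0$, so $R$ is a norm.

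For fixed $d$ the objective is affine in the numbers $x_{ij}^q$. Hence every random $x$ satisfies
$$\mathbb E\,N(x)\le N\big((\mathbb E\,x_{ij}^q)^{1/q}_{\,i<j}\big). \tag{10}$$
Bonami's two-point inequality [5] states that for real $u,v$,
$$\Big(\frac{|u+v|^{2q}+|u-v|^{2q}}2\Big)^{1/q}\le|u|^2+(2q-1)|v|^2 .$$
It also holds for Euclidean vectors, because for given lengths the left side is largest when $u$ and $v$ are collinear. Apply (10) to $f\pm y$ with a random sign. Monotonicity and sublinearity of $N$ then give (1) with $s^2=2q-1$.

(c) Let $C$ be an optimal cut and $y=\mathbf 1_C-\frac{|C|}n\mathbf 1$. Then $\|y\|^2=|C||\overline C|/n$, so $\operatorname{cut}(C)/\|y\|^2\le2h$.

Every pair separated by $C$ has $\kappa_{ij}\le\operatorname{cut}(C)$. Using the metrics $d_{ij}=(\delta_C)_{ij}+t$ in (9) and letting $t\to0$, we get $N(\delta_C)\le\operatorname{cut}(C)$. The matrix with first column $y$ and all other columns zero now shows $\lambda_{\min}^2\le2h$.

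Let $\gamma$ be standard Gaussian in $\mathbb R^k$, and for $u\in\mathbb R^k$ put $\phi(t)=\mathbb E\|u+\sqrt t\,\gamma\|^{2q}$. The heat equation and Hölder's inequality give
$$\phi'(t)=q(2q-2+k)\,\mathbb E\|u+\sqrt t\,\gamma\|^{2q-2}\le q(2q-2+k)\,\phi(t)^{1-1/q}.$$
Integrating, we obtain $\phi(1/k)^{1/q}\le\|u\|^2+b$, where $b=1+(2q-2)/k$.

Now take $\zeta=y\gamma^T/\sqrt k$. The row difference $\zeta_i-\zeta_j$ is $\pm\gamma/\sqrt k$ if $C$ separates $i$ and $j$, and zero otherwise. With $x$ as in (a), inequality (10) yields
$$\mathbb E\,R(f+\zeta)^2\le N(x+b\,\delta_C)\le R(f)^2+b\operatorname{cut}(C).$$
Also $\mathbb E\|f+\zeta\|^2=\|f\|^2+\|y\|^2$. This is a probe with $\alpha/\beta\le2bh$. $\Box$

### 4.2 From an eigenvector to a cut

Part (b) of the next lemma is a version in dimension $k$ of the structure theorem of [2], and we do not claim the bound as new. The chaining proofs study Gaussian maxima over metric balls, see [22]. Replacing the radius of the ball by a penalty gives a short direct argument.

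**Lemma 4.2.** *Let $f\ne0$, and let $d$ be a semimetric with $d_{ij}\ge\|f_i-f_j\|^2$. In expected polynomial time one can find $g\in\mathbb R^n$ with $|g_i-g_j|\le d_{ij}$ for which $Z=\min_m\|g-m\mathbf 1\|_1$ satisfies*

*(a) $Z\ge\|f\|^2$ if $k=1$;*

*(b) $Z\ge\|f\|^2/(512\sqrt k)$ for every $k$.*

**Proof:** Each $g$ below is a minimum or maximum of functions that are 1-Lipschitz for $d$. So only the bound on $Z$ needs proof.

(a) Let $m$ be a median of $f$, and put
$$g_i=\min_{j:\,f_j\le m}\big(d_{ij}-(f_j-m)^2\big).$$
If $f_i\le m$, the choice $j=i$ gives $g_i\le-(f_i-m)^2$. If $f_i\ge m$, every admissible $j$ has $d_{ij}\ge(f_i-m)^2+(f_j-m)^2$, so $g_i\ge(f_i-m)^2$. Hence zero is a median of $g$, and $Z\ge\|f-m\mathbf 1\|^2\ge\|f\|^2$.

(b) Put $\sigma^2=\|f\|^2/n$. Suppose first that for some $l$ the set $B=\{j:\|f_j-f_l\|\le\sigma/2\}$ has at least $n/2$ elements. Then $g_i=\min_{j\in B}d_{ij}$ has median zero, and
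$$g_i\ge\big(\|f_i-f_l\|-\sigma/2\big)_+^2\ge\tfrac12\|f_i-f_l\|^2-\sigma^2/4 .$$
Since the rows of $f$ sum to zero, summation gives $Z\ge n\sigma^2/4$.

Otherwise at least $n^2/2$ ordered pairs satisfy $\|f_i-f_j\|>\sigma/2$. Let $\gamma$ be standard Gaussian in $\mathbb R^k$, let $t=\sigma/(8\sqrt k)$, and put
$$g_i=\max_l\big(t\langle\gamma,f_l\rangle-d_{il}\big).$$
Comparison with $l=i$ shows that a maximizer $l$ satisfies
$$\|f_l-f_i\|^2\le d_{il}\le t\langle\gamma,f_l-f_i\rangle,\qquad\text{and hence}\qquad\|f_l-f_i\|\le t\|\gamma\| .$$

As a function of $\gamma$, $g_i$ is piecewise affine with gradient $tf_l$ almost everywhere. Fix a pair with $\|f_i-f_j\|>\sigma/2$. Let $v$ be the unit vector along $f_i-f_j$ and let $D=g_i-g_j$. Then almost everywhere
$$\partial_vD\ge t\big(\sigma/2-2t\|\gamma\|\big).$$

Put $\omega=\sqrt2\exp(-\langle\gamma,v\rangle^2/2)$. Weighting by $\omega$ turns the law of $\gamma$ into a centered Gaussian law with covariance at most $I$. So $\mathbb E\,\omega=1$ and $\mathbb E[\omega\|\gamma\|]\le\sqrt k$. Moreover $|\langle\gamma,v\rangle|\,\omega\le1$. Gaussian integration by parts now gives
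$$\frac{t\sigma}4=t\Big(\frac\sigma2-2t\sqrt k\Big)\le\mathbb E[\omega\,\partial_vD]=\mathbb E\big[2\langle\gamma,v\rangle\,\omega D\big]\le2\,\mathbb E|D| .$$
Since $\sum_{i,j}|g_i-g_j|\le2nZ$, we conclude that
$$\mathbb EZ\ge\frac{nt\sigma}{32}=\frac{n\sigma^2}{256\sqrt k}.$$

Finally, $0\le g_i-t\langle\gamma,f_i\rangle\le t^2\|\gamma\|^2/4$. Therefore $(\mathbb EZ^2)^{1/2}\le nt\sigma+\sqrt3\,nkt^2/4\le n\sigma^2$. By the Paley–Zygmund inequality, $Z\ge\frac12\mathbb EZ$ with probability at least $2^{-18}/k$. So $O(k)$ draws of $\gamma$ suffice in expectation. $\Box$

**Proof of Theorem 4.1:** Recall that $2q=4\ln n$. In both cases of the theorem we have
$$F(f)^2\le2\Big(1+\frac{4\ln n-1}k\Big)h .$$
For a local minimum this follows from Theorem 2.1 and Lemma 4.1(c). For a limit of the IPM it follows from Theorem 3.1, Lemma 2.1 and Lemma 4.1(b,c), because the bound in Lemma 4.1(c) is strictly smaller than the displayed one.

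Let $d$ solve the linear program of Lemma 4.1(a), and let $g$ be given by Lemma 4.2. Then $F_1(g)\le w(d)/Z\le e\,R(f)^2/Z$. This is at most $e\,F(f)^2$ if $k=1$, and at most $512e\sqrt k\,F(f)^2$ in general. Threshold $g$, and use $8e<22$ and $1024e<2800$. $\Box$

The same rounding applies to every $f$. For $k=1$ it shows $h/e\le\lambda_{\min}^2\le2h$, so the scalar relaxation is tight up to an absolute constant. One should not expect a constant ratio from an efficient method, since a recent preprint [21] shows that every constant factor is NP-hard for uniform sparsest cut.

### 4.3 The inner problem

By (9), the inner problem for $R$ is a convex program in $(u,d)$ with $O(n^3)$ linear constraints and no semidefinite constraint. It has polynomial size, but it is more expensive than the total variation problem of [11], and we have not tested it numerically.

Theorem 3.2 applies to $R$ itself and gives the ratio $O(\sqrt{\log n})$ after polynomially many evaluations. For $R_\varepsilon$, Theorem 3.3 gives the same ratio after $O(\log n)$ inner problems and Hessian evaluations. The vector $g$ can then initialize 1-spectral clustering, which only decreases $F_1$ and therefore inherits the guarantee.

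## 5 Application 2: Operator norms

Let $X$ be a linear map from $(\mathbb R^n,R)$ to a space with norm $|\cdot|$. Its operator norm is the maximum of $|Xf|/R(f)$. For a data matrix $X$ and Euclidean $R$, this is principal component analysis with a non-Euclidean measure of spread.

If $X$ is injective and $|\cdot|$ is $c$-convex, then $S(f)=|Xf|$ is a $c$-convex norm. The operator norm is then $1/\lambda_{\min}$, and (5) is Boyd's power method [6]. For a general $X$, add an arbitrarily small multiple of $\|f\|^2$ to $S(f)^2$, which preserves $c$-convexity. Theorems 2.1, 3.2 and 3.4 give the following.

**Corollary 5.1.** *Fix $s,c\ge1$. For maps from an $s$-smooth space to a $c$-convex space, given by value and gradient oracles and in coordinates with $\rho\le\operatorname{poly}(n)$, the operator norm can be approximated within $(1+\varepsilon)sc$ in randomized polynomial time. Finding a vector that attains it within a factor smaller than $(1-\varepsilon)sc$ requires $e^{\Omega(n)}$ queries in the worst case.*

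For example, the $\ell_p$ and Schatten $p$-norms are $\sqrt{p-1}$-smooth for $2\le p<\infty$, and the corresponding $r$-norms are $1/\sqrt{r-1}$-convex for $1<r\le2$ [3]. By Lemma 2.1 and Theorem 3.1, Boyd's iteration for the regularized norms approximates the $p\to r$ norm within $(1+o(1))\sqrt{(p-1)/(r-1)}$ from almost every start, whatever the signs of the matrix entries. For these particular norms, constant factors were already available through convex programming [4, 20]. Here they come from the power method itself, and no structure beyond (1) is used.

The sparse PCA functional of [11] is not covered by these bounds, because its numerator contains an $\ell_1$ term and is not $s$-smooth for any $s$.
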